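# The Wiener Algebra Determines When Independent Stationary Noise Can Be Removed Exactly in Continuous-Time Functional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the model $Y_t=m(X_t)+\varepsilon_t$, $0\le t\le T$, with a Hilbert-valued covariate and a noise process independent of it. Given any càdlàg covariate path and any compact symmetric convex class of regression functions, we determine within the factor $5/4$ the minimax risk of a linear functional over all stationary noises of bounded variance. This risk vanishes if and only if the functional annihilates every $g$ in the class for which $t\mapsto g(X_t)$ lies in the Wiener algebra. If the covariate is stationary, a comparable upper bound holds for every square-integrable noise path. As a consequence, for every nondegenerate continuous Itô covariate and Hölder smoothness $s>2$, a finite record reveals $m(X_t)-m(X_0)$ without error under either stationarity assumption. For stationary covariates of this type in $\mathbb R^d$, the contrast $m(X_{T+1})-m(X_0)$ is estimated with error $O_P(T^{-s/d})$, which improves to $O_P(T^{-s/(d-2)})$ under bounds on the coefficients. No mixing condition is used. For scalar stationary Gaussian covariates with continuous paths and analytic $m$, we obtain a necessary and sufficient spectral condition for exact recovery.

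**Keywords:** functional regression; continuous time series; stationarity; minimax risk; Wiener algebra; exact recovery

**MSC:** 62G08; 62C20; 62M10; 60G10; 42A38

## 1. Introduction and Motivations

Nonparametric regression on a functional covariate is usually analyzed under independence or mixing [1]. In continuous time, irregular paths can improve the usual rates up to the so-called superoptimal mean squared error $1/T$; see [2] for densities and [3] for regression.

Didi and Bouzebda [4] seek rates under ergodicity in place of mixing. For standard normal noise independent of a Hilbert-valued covariate, they state the rate $(\ln T/T)^\theta$, $0<\theta<1$, for wavelet thresholding, and describe it as nearly optimal. Their argument treats the noise as unpredictable at a fixed lag, and the ergodic remainders in their equations (78) and (88) are shown only to be $o(1)$. We use none of their results. We address the question behind them: *how well can the regression function be estimated when nothing is known about the serial dependence?*

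We answer this for linear functionals, conditionally on the covariate path, when the noise process is independent of the covariate process. Stationary noise of variance $\sigma^2$ and unknown spectrum acts as an error of size $\sigma$ in the Wiener algebra (Theorem 1). Stationarity of the covariate may replace stationarity of the noise (Theorem 2).

Many signals have infinite Wiener norm, and for them the noise can be removed completely. We prove this for all nondegenerate continuous Itô covariates and Hölder smoothness above two (Theorem 3). Contrasts at a future covariate value can then be estimated at noise-free rates, with stationarity as the only dependence assumption (Theorem 4). In finite dimension, these rates beat the superoptimal one when $m$ is smooth enough. Theorem 5 locates the boundary for scalar Gaussian covariates.

Earlier work has shown that independent random regressors offset arbitrary or strongly dependent noise [5–7]. For a known Gaussian noise, exact detection is governed by its reproducing kernel space [8]. Regression between two Itô processes through their covariation is studied in [9]. The closest results concern spatial confounding. Bolin and Wallin [10] and Datta and Stein [11] study when a slope is estimable on a fixed domain, and Huang [12] also identifies nonlinear effects. These works compare the roughness of the covariate with a prescribed regularity of the noise. Here the noise has no prescribed regularity, the path in Theorem 1 is arbitrary, and one estimator serves all noises.

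The duality in Theorem 1 adapts Donoho's modulus of continuity method [13], and least favorable spectra are familiar from robust filtering [14]. We also use the covariation of Russo and Vallois [15], an estimate of Salem–Zygmund type [16], and a covering argument in the spirit of [17].

Section 2 introduces the Wiener algebra. Section 3 gives the minimax results, and Section 4 treats exact recovery and rates. Applications appear in Section 5 and concluding remarks in Section 6. The proofs are collected in Section 7.

## 2. The Wiener Algebra

A *filter* is a real function $U\in C_c^\infty(0,T)$. We write
$$\langle U,f\rangle=\int U(t)f(t)\,dt,\qquad \widehat U(\omega)=\int e^{i\omega t}U(t)\,dt,\qquad \|U\|_*=\sup_\omega|\widehat U(\omega)|.$$

**Definition 1** (Wiener algebra). The space $A=A(0,T)$ consists of the real integrable functions $f$ for which
$$\|f\|_A=\sup\{\langle U,f\rangle:\|U\|_*\le1\}<\infty .$$

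By Lemma 1 below, these are the restrictions to $(0,T)$ of Fourier transforms of integrable functions. Every element of $A$ has a continuous version. By Bernstein's theorem, $A$ contains all Hölder functions of exponent above $1/2$. We refer to [18] for background.

### Classes of Regression Functions

Let $S$ be a separable real Hilbert space with norm $|\cdot|$ and orthonormal basis $(e_k)$. Covariate paths $x$ are càdlàg. We make two assumptions.

**(K.1)** The class $\mathcal K$ is a convex symmetric set of continuous functions on $S$, compact for uniform convergence on compact sets.

**(K.2)** The target $\ell$ is a linear functional on the span of $\mathcal K$, continuous on $\mathcal K$. It may depend measurably on the path, in which case we write $\ell_x$. The quantity $B=\sup_{x}\sup_{g\in\mathcal K}|\ell_x(g)|$ is finite.

The class $\mathcal K$ is metrizable, since evaluations on a countable dense set separate its elements.

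**Definition 2** (Hölder ball). Let $s=q+\alpha$, with $q$ an integer and $0<\alpha\le1$. The class $\mathcal K(s,L)$ consists of the $q$ times Fréchet differentiable functions $g$ with $\|D^jg\|\le L$ for $0\le j\le q$ and
$$\|D^qg(y)-D^qg(z)\|\le L|y-z|^\alpha.$$

This class satisfies (K.1) by the Arzelà–Ascoli theorem. The same theorem, applied on finite-dimensional affine subspaces, shows that directional derivatives of order at most $q$ are continuous functionals on it.

## 3. The Minimax Risk

We observe $X$ and
$$Y_t=m(X_t)+\varepsilon_t,\qquad 0\le t\le T. \tag{1}$$
Throughout, a *noise* is a measurable process with paths in $L^2[0,T]$ that is independent of the whole process $X$. We use either of the following conditions.

**(N.1)** The noise is centered, and $\mathbb E\,\varepsilon_t\varepsilon_u=\int e^{i\omega(t-u)}F(d\omega)$ for an unknown measure $F$ with $F(\mathbb R)\le\sigma^2$.

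**(N.2)** The covariate is the restriction of a strictly stationary process indexed by $\mathbb R$.

For a path $x$, define
$$\rho(x)=\sup_{g\in\mathcal K}\frac{\ell(g)^2}{1+\sigma^{-2}\|g\circ x\|_A^2}, \tag{2}$$
where the ratio is zero if $g\circ x\notin A$.

**Theorem 1.** *Assume (K.1) and (K.2), and fix the covariate path $x$. Let $R(\widehat\ell)$ be the supremum of $\mathbb E(\widehat\ell-\ell(m))^2$ over $m\in\mathcal K$ and over the noises satisfying (N.1). Then*
$$\frac45\,\rho(x)\le\inf_{\widehat\ell}R(\widehat\ell)\le\inf_U R(\langle U,Y\rangle)=\rho(x),$$
*where the first infimum is over all estimators. The lower bound remains valid when the noise is restricted to stationary ergodic Gaussian processes with marginal law $\mathcal N(0,\sigma^2)$.*

### Comments on the Method of Estimation

The maximal bias of a filter is
$$\beta(U)=\sup_{g\in\mathcal K}|\ell(g)-\langle U,g\circ x\rangle|.$$
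Fix a sequence of filters $U^{(1)},U^{(2)},\dots$ that is dense for the uniform norm. The estimator is built in three steps.

1. Compute $\rho(x)$ from the observed covariate path.
2. Find the first index $i=i_n(x)$ such that
$$\beta(U^{(i)})^2+\sigma^2\|U^{(i)}\|_*^2\le\rho(x)+4^{-n}. \tag{3}$$
3. Set $\widehat\ell_n=\langle U^{(i)},Y\rangle$.

The integer $n$ is a numerical precision, and the record $[0,T]$ stays fixed. Neither the law of $X$ nor the spectrum of the noise is used.

**Corollary 1.** *In the setting of Theorem 1, the following are equivalent.*

*(i) We have $\ell(g)=0$ for every $g\in\mathcal K$ such that $g\circ x\in A$.*

*(ii) One statistic equals $\ell(m)$ almost surely, for every $m$ in the span of $\mathcal K$ and every noise satisfying (N.1), whatever its variance.*

We next drop (N.1) by sliding the estimator along the record. Fix $0<T'<T$ and put $X^u=(X_{u+t})_{0\le t\le T'}$. Compute $\rho(X^u)$ on the window $(0,T')$. Let $\varphi$ be a smooth probability density with compact support in $(0,T-T')$, and set
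$$\bar\ell(m)=\int\varphi(u)\,\ell_{X^u}(m)\,du.$$
This equals $\ell(m)$ when $\ell$ does not depend on the path.

**Theorem 2.** *Assume (K.1), (K.2) and (N.2). There are statistics $\widetilde\ell_n$, linear in $Y$ and not depending on the law of $X$, such that for every $m\in\mathcal K$ and every deterministic noise path $\varepsilon\in L^2[0,T]$,*
$$\mathbb E\big(\widetilde\ell_n-\bar\ell(m)\big)^2\le C\Big(1+\frac{\|\varepsilon\|_2^2}{\sigma^2T}\Big)\Big(\mathbb E\rho(X^0)+(1+B^2)4^{-n}\Big). \tag{4}$$
*The constant $C$ depends only on $T'/T$ and on $u\mapsto T\varphi(Tu)$. If $\rho(X^0)=0$ almost surely, then $\lim_n\widetilde\ell_n=\bar\ell(m)$ almost surely, for every noise and every $m$ in the span of $\mathcal K$.*

**Comments on hypotheses.** Under (N.2), the noise may contain trends or jumps and need not have moments. Independence of the two processes is stronger than independence of $X_t$ and $\varepsilon_t$ at each time. The lower bound in Theorem 1 is a fixed-design statement, so its least favorable noise depends on $x$. Theorem 5(ii) gives a lower bound with one noise chosen in advance.

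## 4. The Regression Estimation

We consider the following covariates.

**(C.1)** We have $X_t=X_0+\int_0^tb_u\,du+M_t$, where $b$ is adapted and $M$ is a continuous $S$-valued local martingale with covariation operator $\int_0^tQ_u\,du$. Almost surely, $|b_u|+\operatorname{tr}Q_u$ is locally integrable and $Q_u$ is injective for almost every $u$.

The coefficients are unknown and may depend on the entire past or on unobserved processes. Write $\Gamma_T=\{X_t:0\le t\le T\}$.

**Theorem 3.** *Assume (C.1), and let $\mathcal K=\mathcal K(s,L)$ with $s>2$.*

*(i) Almost surely, every $g\in\mathcal K$ with $g\circ X\in A$ is constant on $\Gamma_T$, and its derivatives of orders $1,\dots,q$ vanish there.*

*(ii) Almost surely, for all $y\in S$ and all $\sigma>0$, the contrast $\ell(g)=g(y)-g(X_0)$ satisfies*
$$c_sL^2\min\{1,\operatorname{dist}(y,\Gamma_T)\}^{2s}\le\rho(X)\le L^2\operatorname{dist}(y,\Gamma_T)^{2s},$$
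*where $c_s>0$ depends only on $s$.*

*(iii) Under (N.1) or (N.2), there is an estimator $\widehat D_T$, depending on neither the law of $X$ nor that of the noise, such that for every $m\in\mathcal K$, almost surely,*
$$\big|\widehat D_T(y)-(m(y)-m(X_0))\big|\le L\operatorname{dist}(y,\Gamma_T)^s\qquad\text{for all }y\in S. \tag{5}$$

In particular, $\widehat D_T(X_t)=m(X_t)-m(X_0)$ on all of $[0,T]$. Thus the noise hides only one real number, the level of $m$.

Our sharper rate uses bounds on the coefficients, which force $\dim S\ge3$.

**(C.2)** For some $K_0\ge1$, we have $|b_t|\le K_0$, $\operatorname{tr}Q_t\ge1/K_0$, and $\operatorname{tr}Q_t\ge(2+1/K_0)\|Q_t\|$.

**Theorem 4.** *Assume (N.2) and (C.1) on $[0,\infty)$. Let $m\in\mathcal K(s,L)$ with $s>2$, and let the noise be arbitrary. Put*
$$\mathcal E_T=\big|\widehat D_T(X_{T+1})-(m(X_{T+1})-m(X_0))\big|.$$
*If $N$ closed balls of radius $r\le1$ cover a set containing $X_0$ with probability at least $1-p$, then*
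$$\mathbb P\big(\mathcal E_T>L(2r)^s\big)\le p+N/T .$$
*Under (C.2), the term $N/T$ can be replaced by $CNr^2/T$, with $C$ depending only on $K_0$. For $S=\mathbb R^d$, it follows that*
$$\mathcal E_T=O_P(T^{-s/d}),\qquad\text{and}\qquad \mathcal E_T=O_P(T^{-s/(d-2)})\ \text{ under (C.2)}.$$

For comparison, the pointwise rate for $T$ independent noisy observations is $T^{-s/(2s+d)}$. In infinite dimension, the rate is governed by the covering numbers and may be logarithmic.

**Remark 1.** The exponent $s/(d-2)$ is optimal. Take the stationary reversible diffusion with $Q=I$ and drift $-\nabla(1+|x|^2)^{1/2}$. Its transition densities at times $t\ge1$ are uniformly bounded. The expected time spent within $2r$ of $X_0$ during $[1,T+2]$ is therefore at most $C(T+1)r^d$. A visit within distance $r$ during $[1,T+1]$ contributes at least $cr^2$ to this time in conditional expectation. Reversibility gives
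$$\mathbb P(\operatorname{dist}(X_{T+1},\Gamma_T)\le r)\le C(T+1)r^{d-2}.$$
By Theorems 1 and 3(ii), the conditional minimax risk has exact order $T^{-2s/(d-2)}$ in probability.

Finally, for a second-order stationary real process $Z$ with spectral measure $G$, put
$$\mathcal W(Z)=\sum_{k\in\mathbb Z}G([k,k+1))^{1/2}.$$
An *analytic class* consists of all real functions on $\mathbb R$ that extend holomorphically to a fixed strip around $\mathbb R$ and are bounded there by a fixed continuous envelope. It satisfies (K.1) by Montel's theorem.

**Theorem 5.** *(i) Let $X$ be a centered scalar stationary Gaussian process with continuous paths and $\mathcal W(X)=\infty$. For each analytic class and each $T>0$, one estimator equals $m-m(0)$ almost surely, for every $m$ in the class and every noise.*

*(ii) Let $X$ be any stationary covariate, and let $g$ be continuous with $0<\mathcal W(g(X))<\infty$. There is a stationary ergodic Gaussian noise with marginal law $\mathcal N(0,1)$ such that, in the model $m=\theta g$,*
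$$\inf_{\widehat\theta}\sup_{|\theta|\le1}\mathbb E(\widehat\theta-\theta)^2\ge c/T\qquad\text{for all }T\ge1,$$
*with $c>0$ independent of $T$.*

For the Gaussian covariates in (i), and analytic classes containing a nonzero linear function, exact recovery under every noise is therefore possible if and only if $\mathcal W(X)=\infty$.

**Remark 2.** Fractional Gaussian noise, discussed in [4, Remark 3], has spectral density proportional to $\sin^2(\omega/2)|\omega|^{-1-2H}$. As a covariate, it permits this exact recovery precisely when $H\le1/2$.

## 5. Applications

### 5.1. The Level and the Conditional Quantiles

In the setting of Theorem 3(iii), the observable residual $Y_t-\widehat D_T(X_t)$ equals $m(X_0)+\varepsilon_t$. Let $\widehat m(y)$ be $\widehat D_T(y)$ plus the time average of this residual. Then
$$|\widehat m(y)-m(y)|\le L\operatorname{dist}(y,\Gamma_T)^s+\Big|\frac1T\int_0^T\varepsilon_t\,dt\Big|.$$
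If the covariate and the centered noise are each stationary and ergodic, $\widehat m$ is strongly consistent at every point of the support of $X_0$.

For strictly stationary noise, replacing the time average by an empirical quantile estimates the conditional quantile. The last term is then the error of the empirical quantile of the noise itself.

### 5.2. The Choice of Sampling Times

The choice of sampling mesh is raised in [4, Remark 4]. Theorem 1 also holds for a finite set of observation times, with weight vectors as filters. It reveals a difference between two kinds of dense sampling.

On a regular grid of mesh $\delta$, the weights $\delta U(k\delta)$ have transform $\sum_j\widehat U(\omega+2\pi j/\delta)$, whose supremum tends to $\|U\|_*$. For a continuous path, their maximal bias tends to $\beta(U)$. The limit superior of the sampled minimax risk is thus at most $\rho(x)$.

For rationally independent times $t_j$, Kronecker's theorem gives $\|U\|_*=\sum_j|U_j|$, and hence $\|f\|_A=\max_j|f(t_j)|$. For a uniformly bounded class and a fixed nonzero target, the minimax risk then stays bounded away from zero, however dense the sampling.

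## 6. Concluding Remarks

For linear targets and a given covariate path, formula (2) determines the cost of unknown serial dependence within the factor $5/4$. For nondegenerate Itô covariates, this cost concerns only the level of a sufficiently smooth regression function.

Our rates concern a future value of the covariate. We do not claim a universal rate for the mean integrated squared error, because an ergodic process may take arbitrarily long to explore its support. We also leave open an explicit necessary and sufficient condition in terms of the law of a general non-Gaussian covariate.

## 7. Proofs

The letters $c$ and $C$ denote positive constants whose values may change. We begin with two lemmas.

**Lemma 1.** *If $f\in A$ and $\eta>0$, there is $h\in L^1(\mathbb R)$ with $h(-\omega)=\overline{h(\omega)}$ such that*
$$f(t)=\int e^{i\omega t}h(\omega)\,d\omega\quad\text{a.e. on }(0,T),\qquad\|h\|_1\le(1+\eta)\|f\|_A.$$
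*Conversely, any such representation gives $\|f\|_A\le\|h\|_1$.*

**Lemma 2.** *Let $(U_u)_{u\in\mathbb R}$ be a measurable strictly stationary process taking finitely many values among the filters on $(0,1)$. For $\varphi\in C_c^\infty(\mathbb R)$ and deterministic real $\varepsilon\in L^2(\mathbb R)$,*
$$\mathbb E\Big|\int\varphi(u)\langle U_u,\varepsilon(u+\cdot)\rangle\,du\Big|^2\le C_\varphi\,\|\varepsilon\|_2^2\;\mathbb E\|U_0\|_*^2 .$$

**Proof of Lemma 1.** The converse follows from Fubini's theorem.

The map $\widehat U\mapsto\langle U,f\rangle$ is a real-linear functional of norm $\|f\|_A$ on a subspace of $C_0(\mathbb R;\mathbb C)$. The Hahn–Banach and Riesz theorems give a complex measure $\mu$ of total variation $\|f\|_A$ with $f(t)=\operatorname{Re}\int e^{i\omega t}\mu(d\omega)$ almost everywhere on $(0,T)$.

The function $(2a)^{-1}\mathbf 1_{[-a,T+a]}*\mathbf 1_{[-a,a]}$ equals one on $[0,T]$. By the Plancherel and Cauchy–Schwarz relations, it is the Fourier transform of a function $k$ with $\|k\|_1\le(1+T/(2a))^{1/2}$. Take $a$ large and let $h$ be the Hermitian part of $k*\mu$.

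For a finite observation set, finite-dimensional duality identifies the unit ball of $A$ with the closed convex hull of the vectors $(\cos(\omega t_j+\phi))_j$. The convex hull itself contains the open unit ball. This gives a finitely supported $\mu$ of variation arbitrarily close to $\|f\|_A$, and the rest is unchanged. ∎

**Proof of Lemma 2.** Choose a smooth $w$ that equals one on $[0,1]$ and is supported in $(-\pi,\pi)$. Fourier expansion gives
$$U_u(t)=w(t)\sum_kc_k(u)e^{ikt},\qquad |c_k(u)|\le\|U_u\|_*,$$
with uniform convergence in $(u,t)$. Define
$$\chi_k(u)=\varphi(u)\int w(t-u)e^{ikt}\varepsilon(t)\,dt.$$
The integral in the lemma is
$$I=\sum_k\int c_k(u)e^{-iku}\chi_k(u)\,du.$$

Put $a_k=\|\chi_k\|_1+\|\chi_k'\|_1$. Parseval's identity, applied to $w(\cdot-u)\varepsilon$ and $w'(\cdot-u)\varepsilon$, gives the first of the following bounds. Integration by parts gives the second:
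$$\sum_ka_k^2\le C_\varphi\|\varepsilon\|_2^2,\qquad|\widehat\chi_k(\lambda)|\le\frac{a_k}{1+|\lambda|}. \tag{6}$$

The processes $c_k$ are jointly stationary, bounded and measurable. Time shifts therefore form a strongly continuous unitary group $e^{iu\mathsf L}$ on their closed span in $L^2(\mathbb P)$. By the spectral theorem,
$$I=\sum_k\widehat\chi_k(\mathsf L-k)\,c_k(0).$$
Let $v$ be a unit vector in this span, with spectral probability measure $\nu$. By (6) and the Cauchy–Schwarz inequality,
$$\begin{aligned}|\mathbb E I\bar v|&\le(\mathbb E\|U_0\|_*^2)^{1/2}\sum_ka_k\Big(\int\frac{\nu(d\lambda)}{(1+|\lambda-k|)^2}\Big)^{1/2}\\&\le C(\mathbb E\|U_0\|_*^2)^{1/2}\Big(\sum_ka_k^2\Big)^{1/2}.\end{aligned}$$
Taking the supremum over $v$ completes the proof. ∎

**Proof of Theorem 1.** *Linear estimators.* Under (N.1),
$$\mathbb E\langle U,\varepsilon\rangle^2=\int|\widehat U|^2\,dF.$$
Maximizing over $F$ shows that
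$$R(\langle U,Y\rangle)=\beta(U)^2+\sigma^2\|U\|_*^2.$$
If $g\in\mathcal K$ and $g\circ x\in A$, then $|\ell(g)|\le\beta(U)+\|U\|_*\|g\circ x\|_A$. By the Cauchy–Schwarz inequality, this risk is at least $\rho=\rho(x)$.

For $\tau\ge0$, the function $\ell(g)-\langle U,g\circ x\rangle+\tau\|U\|_*$ is convex in $U$. It is affine and continuous in $g$ on the compact convex set $\mathcal K$. Fan's minimax theorem [19] therefore gives
$$\begin{aligned}\inf_U\{\beta(U)+\tau\|U\|_*\}&=\sup\{\ell(g):g\in\mathcal K,\ \|g\circ x\|_A\le\tau\}\\&\le\sqrt{\rho\,(1+\tau^2/\sigma^2)}.\end{aligned} \tag{7}$$

Consider the convex set of pairs $(z_1,z_2)$ such that $z_1\ge\beta(U)$ and $z_2\ge\sigma\|U\|_*$ for some $U$. Suppose that its distance $d_0$ from the origin exceeds $\sqrt\rho$. Then there is a unit vector $(a_1,a_2)$ with nonnegative coordinates such that $a_1z_1+a_2z_2\ge d_0$ on the set. Taking $U=0$ shows that $a_1>0$.

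For $\tau=\sigma a_2/a_1$, the left side of (7) is at least $d_0/a_1=d_0\sqrt{1+\tau^2/\sigma^2}$, a contradiction. Thus the linear minimax risk equals $\rho$.

*Arbitrary estimators.* Fix $g\in\mathcal K$ with $f=g\circ x\in A$, and consider $m=\theta g$ for $|\theta|\le1$. If $f=0$, the data do not depend on $\theta$, and the minimax risk is at least $\ell(g)^2$.

Otherwise, take $h$ from Lemma 1 and put $\psi=\sigma^2|h|/\|h\|_1$. Let $W$ be an isonormal process on the real Hilbert space of Hermitian functions in $L^2(\mathbb R)$. Take a measurable version of
$$\varepsilon_t=W(e^{-i\omega t}\sqrt\psi).$$
This stationary Gaussian noise has variance $\sigma^2$. It is ergodic because it has a spectral density.

Shifting $W$ by $\theta h/\sqrt\psi$ adds $\theta f$ to the noise. The data are therefore no more informative than this Gaussian shift, whose sufficient statistic has law $\mathcal N(\theta,v)$ with
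$$v^{-1}=\int|h|^2/\psi=\|h\|_1^2/\sigma^2. \tag{8}$$
The minimax squared error for $|\theta|\le1$, based on one $\mathcal N(\theta,v)$ observation, is at least $\frac45v/(1+v)$ [20]. Multiply by $\ell(g)^2$, let $\eta\downarrow0$, and take the supremum over $g$. ∎

**Proof of Corollary 1.** The left side of (3) is continuous in the filter for the uniform norm. It is measurable in $x$, since $\beta$ is a supremum over a countable dense subset of $\mathcal K$. Hence $\rho$ and $i_n$ are measurable, and $i_n$ is finite.

Condition (i) means that $\rho(x)=0$. In that case, (3) makes the mean squared errors of $\widehat\ell_n$ summable for each $m$ in the span and each noise satisfying (N.1). Thus $\lim_n\widehat\ell_n$ satisfies (ii). The lower bound in Theorem 1 gives the converse. ∎

**Proof of Theorem 2.** Rescaling time preserves the Wiener norm, so assume $T=1$. Extend $\varepsilon$ by zero. Choose $\gamma>0$ with $\operatorname{supp}\varphi\subset[\gamma,1-T'-\gamma]$, and put $i(u)=i_n(X^u)$.

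To ensure integrability, we retain a position $u$ only if
$$\operatorname{Leb}\{v:|v-u|\le\gamma,\ i(v)\ge i(u)\}>2^{-n}.$$
Let $U_u=U^{(i(u))}$ at retained positions and $U_u=0$ elsewhere. This process is stationary, and it is observable for $u\in\operatorname{supp}\varphi$.

Since $i$ is finite, $\operatorname{Leb}\{v\in[0,1-T']:i(v)\ge N\}$ tends to zero as $N\to\infty$. The retained indices are therefore bounded on $\operatorname{supp}\varphi$, and we can define
$$\widetilde\ell_n=\int\varphi(u)\langle U_u,Y_{u+\cdot}\rangle\,du.$$

In an interval of length $\gamma$, apply the retention rule at a discarded point of smallest index. It shows that the discarded points of that interval have measure at most $2^{-n}$. By (3), the error in the signal part is thus at most
$$\int\varphi(u)\big(\rho(X^u)+4^{-n}\big)^{1/2}du+CB\,2^{-n}.$$
Its second moment is at most $C(\mathbb E\rho(X^0)+(1+B^2)4^{-n})$.

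For the noise part, apply Lemma 2 to $U_u\mathbf 1_{\{i(u)\le N\}}$ and let $N\to\infty$ by Fatou's lemma. Since $\sigma^2\|U_0\|_*^2\le\rho(X^0)+4^{-n}$, we obtain (4).

If $\rho(X^0)=0$ almost surely, these bounds are summable in $n$. Conditioning on the independent noise and using linearity gives the last assertion. ∎

**Proof of Theorem 3.** *Part (i).* By localization, we may assume that
$$\sup_{t\le T}|M_t|+\int_0^T(|b_t|+\operatorname{tr}Q_t)\,dt\le K$$
for a constant $K$. We use injectivity of $Q$ only on the event that the localization has not yet stopped the process.

Fix $k$ and rational $0<t_1<t_2<T$. Define
$$Z_t=\langle M_{(t\vee t_1)\wedge t_2}-M_{t_1},e_k\rangle,\qquad t\in\mathbb R.$$
For $\delta<\min(t_1,T-t_2)$, write $\Delta_\delta f_t=f_{t+\delta}-f_t$ and
$$\Phi_\delta(f)=\frac1\delta\int\Delta_\delta f_t\,\Delta_\delta Z_t\,dt.$$
Let $\overline\Phi_J$ be the average of $\Phi_\delta$ over the first $J$ admissible values $\delta=2^{-j}$.

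*Step 1: almost surely, $\overline\Phi_J(f)\to0$ for every $f\in A$.* Put $\zeta(\omega)=\int e^{i\omega t}dZ_t$, defined for all $\omega$ by integration by parts. Then $|\zeta'(\omega)|\le C(1+|\omega|)$. The exponential martingale inequality gives
$$\mathbb P(|\zeta(\omega)|>z)\le4e^{-z^2/(4K)}.$$
Apply it with $z=4\sqrt{Kj}$ on the grid of mesh $2^{-j}$ in $[-2^j,2^j]$. The Borel–Cantelli lemma and the derivative bound give a finite random $C'$ such that
$$|\zeta(\omega)|\le C'\sqrt{\log(2+|\omega|)}\qquad\text{for all }\omega. \tag{9}$$

Integration by parts also gives
$$\int e^{i\omega t}\Delta_\delta Z_t\,dt=\zeta(\omega)\frac{1-e^{-i\omega\delta}}{i\omega}.$$
Consequently,
$$|\Phi_\delta(e^{i\omega\cdot})|\le4|\zeta(\omega)|\min\{|\omega\delta|,|\omega\delta|^{-1}\}.$$
The sum of these minima over our $J$ scales is at most $C\min\{1,2^J/|\omega|\}$. By (9),
$$\sup_\omega|\overline\Phi_J(e^{i\omega\cdot})|\le CC'J^{-1/2}.$$
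Lemma 1 now proves the claim, simultaneously for all $f\in A$.

*Step 2: evaluation of the limit for $f=g\circ X$.* Let $\nu_J$ be the average, over the same scales, of the $S$-valued measures $\delta^{-1}\Delta_\delta X_t\,\Delta_\delta Z_t\,dt$. The Itô isometry gives
$$\mathbb E\,\frac1\delta\int_0^{T-\delta}|\Delta_\delta X_t|^2dt\le2K+2K^2,$$
and the same bound holds for $Z$. The total variations of $\nu_J$ therefore have bounded expectations.

For a coordinate $X^l=\langle X,e_l\rangle$, the product rule gives
$$\Delta_\delta X^l_t\,\Delta_\delta Z_t=\Delta_\delta[X^l,Z]_t+\int_t^{t+\delta}(X^l_u-X^l_t)\,dZ_u+\int_t^{t+\delta}(Z_u-Z_t)\,dX^l_u.$$
Integrate over an interval of values of $t$ and divide by $\delta$. By the stochastic Fubini theorem, the last two terms become integrals whose integrands are bounded by the oscillations of $X^l$ and $Z$ over time $\delta$. They tend to zero in $L^1$ by dominated convergence.

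Thus, on each rational interval, each coordinate of $\nu_J$ converges in $L^1$ to that of $\mathbf 1_{[t_1,t_2]}Q_te_k\,dt$. Choose a deterministic subsequence along which these countably many convergences hold almost surely. By Fatou's lemma, almost every path has a further subsequence with bounded total variations. Along it, uniform approximation by step functions with finitely many nonzero coordinates gives convergence against every continuous $S$-valued function.

Let $g$ have a bounded, uniformly continuous gradient. Uniformly in $t$,
$$\Delta_\delta(g\circ X)_t=\langle\nabla g(X_t),\Delta_\delta X_t\rangle+o(1)|\Delta_\delta X_t|.$$
Along the subsequence, which we may also choose so that the averages of $\delta^{-1}\int|\Delta_\delta X||\Delta_\delta Z|$ are bounded, we obtain
$$\overline\Phi_J(g\circ X)\longrightarrow\int_{t_1}^{t_2}\langle\nabla g(X_t),Q_te_k\rangle\,dt. \tag{10}$$
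The exceptional set does not depend on $g$.

*Step 3: conclusion.* Suppose that $g\circ X\in A$. Step 1 and (10), for all $k,t_1,t_2$, show that $Q_t\nabla g(X_t)=0$ almost everywhere. Injectivity and continuity give $\nabla g(X_t)=0$ on $[0,T]$.

For $g\in\mathcal K(s,L)$, apply this conclusion successively to its directional derivatives of orders $1,\dots,q-1$. Each vanishes along the path, so its composition with $X$ belongs to $A$. Hence all derivatives of orders $1,\dots,q$ vanish on $\Gamma_T$.

Taylor's formula now gives $|g(X_t)-g(X_u)|\le L|X_t-X_u|^s$. The sums of squared increments of $X$ over the dyadic partitions of $[0,T]$ have bounded expectations. Almost surely, they are bounded along a subsequence. Since $s>2$ and $X$ is continuous, the corresponding sums of $s$-th powers tend to zero. Thus $g\circ X$ is constant.

*Part (ii).* By (i) and Taylor's formula at a nearest point of $\Gamma_T$, every $g$ contributing to (2) satisfies
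$$|g(y)-g(X_0)|\le L\operatorname{dist}(y,\Gamma_T)^s.$$
This proves the upper bound.

For the lower bound, let $a=\min\{1,\operatorname{dist}(y,\Gamma_T)\}>0$. Choose a smooth $\phi$ with $\phi(0)=1$ that vanishes on $[1,\infty)$. For small $c=c(s)$, the function
$$g(z)=cLa^s\phi(|z-y|^2/a^2)$$
belongs to $\mathcal K$ and vanishes on $\Gamma_T$. Inserting it in (2) gives the bound.

*Part (iii).* By (i), we have $\rho=0$ for increments of $g$ along the path and for its directional derivatives of orders $1,\dots,q$ at path points.

Under (N.1), condition on $X$ and apply Corollary 1 at rational times and in coordinate directions. Under (N.2), apply Theorem 2 to
$$\ell_x(g)=g(x_{T'})-g(x_0)\qquad\text{and}\qquad\ell_x(g)=D^jg(x_0)(e_{k_1},\dots,e_{k_j}).$$
Use rational $T'$ and countably many densities $\varphi$ that approximate the point masses at rational times.

In either case, continuity recovers $m(X_t)-m(X_0)$ and $D^jm(X_t)$, $1\le j\le q$, for all $t$. Define $\widehat D_T(y)$ by the resulting Taylor polynomial at the first time minimizing $|X_t-y|$. Taylor's formula gives (5). ∎

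**Proof of Theorem 4.** For one of the covering balls $\mathcal B$, define
$$E_t=\{X_t\in\mathcal B,\ X_u\notin\mathcal B\text{ for all }u\in[t-T-1,t-1]\}.$$
Let $\tau$ be the first time in $[0,T]$ at which $X$ belongs to $\mathcal B$, with $\tau=T$ if there is none. If $E_t$ occurs with $0\le t\le T$, then $\tau\le t\le\tau+1$. By stationarity,
$$T\,\mathbb P(E_{T+1})=\mathbb E\int_0^T\mathbf 1_{E_t}\,dt\le\mathbb E\int_\tau^{\tau+1}\mathbf 1_{\mathcal B}(X_t)\,dt\le1. \tag{11}$$
If $X_{T+1}\in\mathcal B$ and $\operatorname{dist}(X_{T+1},\Gamma_T)>2r$, then $E_{T+1}$ occurs. Summing over the balls and using (5) proves the first bound.

Now assume (C.2). Let $y$ be the center of $\mathcal B$, and put
$$\gamma=\frac1{2K_0},\qquad V_t=(r^2+|X_t-y|^2)^{1/2}.$$
By Itô's formula, the drift of $V_t^{-\gamma}$ is at most
$$\gamma K_0V_t^{-\gamma-1}-\frac\gamma2\big(\operatorname{tr}Q_t-(2+\gamma)\|Q_t\|\big)V_t^{-\gamma-2}\le C-cV_t^{-\gamma-2},$$
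where $c$ and $C$ depend only on $K_0$. Since $0\le V_t^{-\gamma}\le r^{-\gamma}$, localization and optional stopping give
$$c\,\mathbb E\int_\tau^{\tau+1}V_t^{-\gamma-2}dt\le r^{-\gamma}+C.$$
On $\{X_t\in\mathcal B\}$, we have $V_t^2\le2r^2$. The expected occupation time in (11) is therefore at most $Cr^2$, which proves the second bound.

In $\mathbb R^d$, choose a bounded set of probability at least $1-p$ and cover it with $N\le C_pr^{-d}$ balls. The stated rates follow. ∎

**Proof of Theorem 5.** Write $G_k=G([k,k+1))$ for the process under consideration.

*Part (i).* Let $w\ge0$ be a nonzero filter supported in an interval of length at most one. Then $|\widehat w|\ge c$ on $[-1,1]$. For $-\omega\in[k,k+1)$, Gaussianity gives
$$\mathbb E|\widehat{wX}(\omega)|\ge c\Big(\int|\widehat w(\omega+\lambda)|^2G(d\lambda)\Big)^{1/2}\ge c\sqrt{G_k}.$$
Hence $\mathbb E\|\widehat{wX}\|_1=\infty$.

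A measurable extended seminorm of a centered Gaussian vector is either almost surely infinite or has finite expectation, by the zero–one law and Fernique's theorem [21]. Thus $\|\widehat{wX}\|_1=\infty$ almost surely. Take one such $w$ in each rational subinterval of $(0,T)$. Almost surely, $X$ then agrees on no subinterval with the Fourier transform of an integrable function. In particular, its range is infinite.

Let $g$ be a nonconstant function in the analytic class. It has finitely many critical points in the range of $X$, so $g'(X_{t_0})\ne0$ for some $t_0\in(0,T)$. It therefore has an analytic local inverse near $g(X_{t_0})$.

The local Wiener–Lévy theorem [18] states that if $f\in A$ and $\Psi$ is analytic near $f(t_0)$, then $\Psi\circ f$ agrees near $t_0$ with the Fourier transform of an integrable function. If $g\circ X\in A$, we can apply it to this inverse and contradict the preceding paragraph.

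Only constants can therefore contribute to (2), on any window. Apply Theorem 2 to $\ell(g)=g(y)-g(0)$ for rational $y$, and use continuity.

*Part (ii).* Put $Z=g(X)$. Choose Gaussian noise with spectral density
$$\psi(\omega)=c_0\sum_k\sqrt{G_k}\,\big\{(1+|\omega-k|)^{-2}+(1+|\omega+k|)^{-2}\big\},$$
where $c_0$ makes $\int\psi=1$. This noise is stationary and ergodic.

Choose a smooth $\chi$ that equals one on $[0,T]$, vanishes outside $[-1,T+1]$, and satisfies $\|\chi\|_2^2+\|\chi'\|_2^2\le CT$. Put
$$h(\omega)=\frac1{2\pi}\int\chi(t)Z_te^{-i\omega t}\,dt,\qquad I(X)=\int|h|^2/\psi.$$
For $\lambda\in[k,k+1)$, we have $\psi(\omega)\ge c\sqrt{G_k}\,(1+|\omega-\lambda|)^{-2}$. Therefore
$$\begin{aligned}\mathbb EI(X)&=\frac1{4\pi^2}\iint\frac{|\widehat\chi(\lambda-\omega)|^2}{\psi(\omega)}\,d\omega\,G(d\lambda)\\&\le C\sum_k\sqrt{G_k}\int|\widehat\chi(u)|^2(1+|u|)^2du\le CT.\end{aligned}$$

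In particular, $h$ is almost surely integrable and represents $Z$ on $(0,T)$. Apply the Gaussian shift construction preceding (8), conditionally on $X$. It bounds the Kullback–Leibler divergence between the data laws for $\theta$ and $0$ by $\theta^2\mathbb EI(X)/2\le C\theta^2T$.

Take $\theta=c/\sqrt T$ with $c$ small. Pinsker's inequality and Le Cam's two-point bound give the result. ∎

## References

1. Ferraty, F.; Vieu, P. *Nonparametric Functional Data Analysis*; Springer, 2006.
2. Castellana, J.V.; Leadbetter, M.R. On smoothed probability density estimation for stationary processes. *Stoch. Process. Appl.* **1986**, *21*, 179–193.
3. Bosq, D. *Nonparametric Statistics for Stochastic Processes*, 2nd ed.; Springer, 1998.
4. Didi, S.; Bouzebda, S. Wavelet density and regression estimators for continuous time functional stationary and ergodic processes. *Mathematics* **2022**, *10*, 4356.
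5. Goldenshluger, A.; Polyak, B.T. Estimation of regression parameters with arbitrary noise. *Math. Methods Statist.* **1993**, *2*, 18–29.
6. Efromovich, S. How to overcome the curse of long-memory errors. *IEEE Trans. Inform. Theory* **1999**, *45*, 1735–1741.
7. Yang, Y. Nonparametric regression with dependent errors. *Bernoulli* **2001**, *7*, 633–655.
8. Parzen, E. An approach to time series analysis. *Ann. Math. Statist.* **1961**, *32*, 951–989.
9. Mykland, P.A.; Zhang, L. ANOVA for diffusions and Itô processes. *Ann. Statist.* **2006**, *34*, 1931–1963.
10. Bolin, D.; Wallin, J. Spatial confounding under infill asymptotics. arXiv:2403.18961, 2024.
11. Datta, A.; Stein, M.L. Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267, 2025.
12. Huang, X. The spatial confounding endgame: Resolution, roughness, and the limits of effect estimation. arXiv:2611.38577, 2026.
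13. Donoho, D.L. Statistical estimation and optimal recovery. *Ann. Statist.* **1994**, *22*, 238–270.
14. Kassam, S.A.; Poor, H.V. Robust techniques for signal processing: A survey. *Proc. IEEE* **1985**, *73*, 433–481.
15. Russo, F.; Vallois, P. The generalized covariation process and Itô formula. *Stoch. Process. Appl.* **1995**, *59*, 81–104.
16. Salem, R.; Zygmund, A. Some properties of trigonometric series whose terms have random signs. *Acta Math.* **1954**, *91*, 245–301.
17. Kulkarni, S.R.; Posner, S.E. Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Trans. Inform. Theory* **1995**, *41*, 1028–1039.
18. Kahane, J.-P. *Séries de Fourier absolument convergentes*; Springer, 1970.
19. Fan, K. Minimax theorems. *Proc. Natl. Acad. Sci. USA* **1953**, *39*, 42–47.
20. Donoho, D.L.; Liu, R.C.; MacGibbon, B. Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **1990**, *18*, 1416–1437.
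21. Bogachev, V.I. *Gaussian Measures*; American Mathematical Society, 1998.
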